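# Active Comparison of Prediction Models with Optimal Power at Every Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to spend a fixed number of labels in order to certify which of several given predictive models has the lowest risk. Sawade, Landwehr, and Scheffer found the sampling distribution that asymptotically maximizes a normal approximation to the power of one test for two models. We determine the largest actual power over all adaptive labeling strategies and all valid tests. Up to a small relative change in the budget $n$ and a small additive error, it equals $\Phi(\sqrt{2nr}-\Phi^{-1}(1-\alpha))$, where $r$ is an information rate. The result holds at finite budgets, with errors that are uniform in the level $\alpha$, the risk differences, and the instance space. An exactly valid two-stage algorithm attains this power from a fixed-accuracy estimate of the label distribution. Near-ties of three models at moderate levels and small gaps without label noise are excluded, and we prove that the formula can fail in both cases.

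## 1 Introduction

Before a deployed model is replaced, one usually wants evidence that its successor is better on current data. Unlabeled instances are plentiful in this situation, but labels have to be bought. The evaluator must decide which instances to label and which test to apply.

Sawade et al. [1] pose this as the problem of maximizing test power. They consider two models, independent draws from a distribution $q$, and the Wald test for a self-normalized estimate of the risk difference. Their Theorem 1 gives the distribution $q^*$ that maximizes a normal approximation of the power as the budget grows. It requires the true label distribution, and it does not say what other tests or adaptive strategies can achieve.

Our main contribution is a pair of matching finite-sample bounds on the actual power, for any number of models. The upper bound covers every valid procedure, including adaptive procedures tailored to the true label distribution. The lower bound is attained by an algorithm that is given an estimate of this distribution. For a prescribed loss of efficiency, neither the minimal budget nor the accuracy required of the estimate depends on the level, the risk differences, or the size of the pool. For two models, one theorem thus covers a gap of order $n^{-1/2}$ at level $0.05$, a constant gap at an exponentially small level, and everything in between. We also determine the optimal rate at which the power tends to one when the level and the gap are fixed.

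Earlier sharp results concern one limit at a time. For gaps of order $n^{-1/2}$, the benchmark is Neyman allocation [2] with a regression adjustment, as in active inference [3] and in designs that choose covariates [4]. Armstrong [5] shows that adaptive designs cannot beat such efficiency bounds. For a fixed problem and $\alpha\to0$, the benchmark is the max-min divergence of Chernoff [6], which also governs best-arm identification [7]. Our rate $r$ is this quantity. We claim neither limit as a new idea. What is new is that a single non-asymptotic formula holds uniformly, with leading constant one, on arbitrary instance spaces.

The closest recent work concerns sequential comparisons of two models. Balachandran [8] determines the worst-case label complexity up to logarithmic factors. Zhou et al. [9] derive growth-optimal designs for a pool with fixed labels. They prove optimality as $\alpha\to0$ among tests that bet on a given prediction-powered estimate. Our design objective has the same form as theirs, and their design also equalizes marginal gains across instances. We additionally optimize the intercept of the bet at each instance, which makes the bets optimal among all tests in our setting. The construction draws on testing by betting [10], its stratified version [11], and the duality of Honda and Takemura [12]. For the mean of an independent sample, Romano and Wolf [13] combined exact validity with local efficiency.

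Section 2 defines the problem. Section 3 derives the optimal power and the algorithm. Section 4 examines the limits of the result, and Section 5 concludes.

## 2 Problem Setting

Let $\mathcal X$ be a standard Borel space with a known distribution $p$, for instance the uniform distribution on a pool. Let $\mathcal Y$ be a compact metric space of diameter at most 2. We are given models $f_1,\dots,f_k$ and a loss $\ell$ with values in $[0,1]$. The differences
$$d_{ij}(x,y)=\ell(f_j(x),y)-\ell(f_i(x),y)$$
are assumed measurable and 1-Lipschitz in $y$. After rescaling, this covers all bounded losses on finite label sets and the squared loss on an interval. Without some restriction such as boundedness, valid tests have trivial power [14].

A *conditional* $P$ is a Markov kernel that assigns a label distribution $P_x$ to each $x$. We write $P_xh=\int h(x,y)P_x(dy)$. Let $\mu_{ij}(x)$ and $\sigma_{ij}(x)$ be the mean and standard deviation of $d_{ij}$ under $P_x$, and define
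$$\bar\sigma_{ij}=\int\sigma_{ij}\,dp,\qquad g_{ij}=d_{ij}-\min_y d_{ij}\in[0,2],\qquad b_{ij}=-\int\min_y d_{ij}\,dp .$$
The risk difference is $\Delta_{ij}(P)=\int\mu_{ij}\,dp=\int P_xg_{ij}\,dp-b_{ij}$. Conditionals are compared by the average Wasserstein distance $D(\hat P,P)=\int W_1(\hat P_x,P_x)\,dp$.

A *procedure* with budget $n$ selects instances $x_1,\dots,x_n$ by any randomized rule that may depend on the past. Each query returns a fresh label $y_m\sim P_{x_m}$. The procedure then outputs a model or abstains. Early stopping is included, since labels can be ignored.

A procedure is *valid* at level $\alpha\in(0,\frac12]$ if, for every conditional $Q$ and every $i$ with $\min_{j\ne i}\Delta_{ij}(Q)\le0$, it outputs $i$ with probability at most $\alpha$ under $Q$. For two models, this is a two-sided test with size at most $\alpha$ in each tail. We write $a=\log(1/\alpha)$ and $z=\Phi^{-1}(1-\alpha)$. Standard normal tail bounds give
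$$\sqrt{2a}-2\le z\le\sqrt{2a}.\tag{1}$$

Let the true conditional $P$ have a unique best model $i$. The *power* is the probability of output $i$. We drop the index $i$ and write $\Delta_j=\Delta_{ij}(P)$, $b_j=b_{ij}$, and so on. Let $\Delta'$ be the second smallest of the gaps $\Delta_j$, $j\neq i$, with $\Delta'=\infty$ if $k=2$. We call $P$ *$\tau$-regular* if
$$b_j\ge\tau\quad\text{and}\quad\Delta_j+\bar\sigma_j\ge\tau\qquad\text{for all }j\ne i .$$
The first condition says that model $j$ could win under some labels. The second says that a small gap comes with some label noise. Neither bounds the gaps from below.

The *information rate* is
$$r=\sup_q\ \min_{j\ne i}\ \inf_{Q:\,\Delta_j(Q)\le0}\int \mathrm{KL}(P_x\|Q_x)\,q(dx),\tag{2}$$
where $q$ ranges over distributions on $\mathcal X$. We write $r_j\ge r$ for the rate of the pair $(i,j)$ alone.

We use two standard inequalities. If $x\sim q$ and $L(x,y)$ is bounded, Gibbs' inequality states that
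$$\mathbb E_Qe^{L}\le1\quad\Longrightarrow\quad\int \mathrm{KL}(P_x\|Q_x)\,dq\ge\mathbb E_PL .\tag{3}$$
Pinsker's and Jensen's inequalities give
$$\Delta_j(Q)\le0\quad\Longrightarrow\quad\int\mathrm{KL}(P_x\|Q_x)\,dp\ge\Delta_j^2/2.\tag{4}$$

## 3 Active Model Comparison

Section 3.1 states the main theorem, constructs a near-optimal sampling distribution, and proves the upper bound. Section 3.2 presents the algorithm and proves the lower bound.

### 3.1 Optimal Sampling at Every Level

**Theorem 1** (Optimal Power). *For every $k\ge2$ and $\tau\in(0,1]$ there are $C,\eta_0>0$, depending on nothing else, with the following property. Let $0<\eta\le\eta_0$, $n\ge\eta^{-50}$, and $\alpha\in(0,\frac12]$. Let $P$ be $\tau$-regular, and suppose that*
$$a\ge\eta^{-9}\quad\text{or}\quad\sqrt n\,\Delta'\ge\eta^{-7}.\tag{5}$$

*(a) Every valid procedure with budget $n$ has power at most*
$$\Phi\big((1+C\eta)\sqrt{2nr}-z\big)+C\eta .$$

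*(b) Algorithm 1 is valid for every input conditional $\hat P$. If $D(\hat P,P)\le\eta^6$, its power is at least*
$$\Phi\big((1-C\eta)\sqrt{2nr}-z\big)-C\eta .$$

Condition (5) always holds for two models. For more models, it excludes only a three-way tie at scale $n^{-1/2}$ combined with a moderate level. The exponents have not been optimized. In this section, constants in $O(\cdot)$ depend only on $k$ and $\tau$, and $\eta$ is small in terms of them.

We prepare the proof with four lemmas. Let $\psi(w)=w-1-\log w$, and let $\mathcal U$ be the set of functions $u\ge\eta$ with $\int u\,dp=1$. Fix a pair of models and omit its indices. For $u\in\mathcal U$, a bet $\lambda\ge0$, and an intercept $c:\mathcal X\to[\eta,1]$, define
$$w=c+\frac{\lambda g}{u},\qquad \nu=\int uc\,dp+\lambda b,\qquad L=\log w+1-\nu .\tag{6}$$
If $x$ is drawn from $up$, then $\mathbb E_Qw=\nu+\lambda\Delta(Q)$ for every $Q$. Since $\nu e^{1-\nu}\le1$, it follows that
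$$\mathbb E_Qe^L\le1\ \text{ if }\Delta(Q)\le0,\qquad \mathbb E_PL=\lambda\Delta(P)-\int u\,P_x\psi(w)\,dp.\tag{7}$$
Choosing the best intercept at each instance leads to
$$J_{j,x}(t)=\min_{c\ge\eta}P_x\psi(c+tg_j),\tag{8}$$
$$G_j(u,\lambda)=\lambda\Delta_j-\int u\,J_{j,x}(\lambda/u)\,dp.\tag{9}$$

**Lemma 2** (Cost of a Bet). *Fix $j$, $x$, and $t\ge0$. Let $c$ attain (8), and let $w=c+tg$.*

*(i) We have $\max(\eta,1-2t)\le c\le1$, so $w\ge\eta$ and $|w-1|\le2t$. Also $P_x[1/w]\le1$, with equality unless $c=\eta$.*

*(ii) $J$ is convex and continuously differentiable, with $0\le J(t)\le2t^2$ and $J'(t)=P_x[g(1-1/w)]$.*

*(iii) $tJ'(t)-J(t)\ge(1-\eta)P_x\log w$.*

*(iv) $J'(t)\ge\sigma(x)^2\min(t,1)/9$.*

*Proof.* The derivative of the objective in $c$ is $1-P_x[1/(c+tg)]$. It is strictly increasing and is nonnegative at $c=1$. Moreover, $P_x[1/w]\le1$ forces $c+2t\ge1$. This gives (i).

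The objective is jointly convex in $(c,t)$ and has a unique minimizer in $c$. The envelope theorem and the choice $c=1$ give (ii).

Substituting $tg=w-c$ yields
$$tJ'-J=P_x\log w-c\,(1-P_x[1/w]).$$
The last factor vanishes unless $c=\eta$, and it lies in $[0,P_x\log w]$ because $1-1/w\le\log w$. This gives (iii).

For (iv), let $t\le1$, so that $w\le3$. With an independent copy $(\tilde g,\tilde w)$,
$$J'(t)\ge-\mathrm{Cov}(g,1/w)=\tfrac12\,\mathbb E\,\frac{t(g-\tilde g)^2}{w\tilde w}\ge\frac{t\sigma^2}9 .$$
For $t>1$, use that $J'$ is nondecreasing. □

The next lemma is stated for general costs, because Section 4.2 applies it to a different one.

**Lemma 3** (Saddle Point). *Let the functions $J_{j,x}$ be measurable in $x$, and convex and continuously differentiable in $t$, with $J(0)=J'(0)=0$ and $J'\le2$. Define $G_j$ by (9). Suppose that some $\bar\lambda$ satisfies $\int J'_{j,x}(\bar\lambda/u)\,dp>\Delta_j>0$ for all $j$ and $u\in\mathcal U$. Then there are a bounded $u\in\mathcal U$, bets $\lambda_j$, and a probability vector $\pi$ such that, with $t_j=\lambda_j/u$ and $G=\min_jG_j(u,\lambda_j)$, we have $G>0$ and:*

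*(i) if $\pi_j>0$, then $G_j(u,\lambda_j)=G$ and $\int J'_{j,x}(t_j)\,dp=\Delta_j$;*

*(ii) $K(x):=\sum_j\pi_j\big(t_jJ'_{j,x}(t_j)-J_{j,x}(t_j)\big)\le G/(1-\eta)$ for $p$-almost every $x$.*

*Proof.* The derivative $\partial_\lambda G_j=\Delta_j-\int J'_{j,x}(\lambda/u)\,dp$ is positive at $0$ and negative at $\bar\lambda$. In particular, $G_0=\min_j\max_\lambda G_j(1,\lambda)$ is positive.

Let $M=\max(1,4\bar\lambda/G_0)$, and restrict to $u\le M$ and $\lambda_j\le\bar\lambda$. This set is convex and weakly compact in $L^2(p)\times\mathbb R^{k-1}$. Each $G_j$ is concave, because the perspective $uJ(\lambda/u)$ is jointly convex. It is also norm-continuous, and hence weakly upper semicontinuous. By the minimax theorem, $\sum_j\pi_jG_j(u,\lambda_j)$ has a saddle point, with value $G\ge G_0$. If $\pi_j>0$, then $G_j(u,\lambda_j)=G$ and $\lambda_j$ is an interior maximizer. This proves (i), which implies $\int uK\,dp=G$.

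The function $K$ is the gradient of the objective in $u$, and $0\le K\le2\bar\lambda/u$. Let $K^*\ge G$ be its essential supremum. Wherever $K>G_0/2$, we have $u<M$. If $K<K^*$ held on a subset of $\{u>\eta\}$ of positive measure, we could increase the objective by moving a little mass to instances where $K$ is closer to $K^*$. So $K=K^*$ almost everywhere on $\{u>\eta\}$. This set has mass at least $1-\eta$ under $up$, whence $G\ge(1-\eta)K^*$. □

Uniformity in the gap rests on the following lemma. It bounds both the bets and the least favorable likelihood ratios on the scale $\sqrt r$, however small $r$ is.

**Lemma 4** (Least Favorable Conditionals). *Let $P$ be $\tau$-regular.*

*(a) There are a bounded $u\in\mathcal U$ and $\lambda_j\in[0,\sqrt r/\eta]$ with $G_j(u,\lambda_j)\ge(1-\eta)^2r$ for all $j\ne i$.*

*(b) There are a probability vector $\pi$ and, for each $j$ with $\pi_j>0$, a conditional $Q^j$ with $\Delta_j(Q^j)=0$ and a function $w_j\ge\eta$, such that for all $x$ and $y$,*
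$$|w_j-1|\le\frac{2\sqrt r}{\eta^2},\qquad Q^j_x(dy)\ge\frac{P_x(dy)}{w_j},\qquad\sum_j\pi_jP_x\log w_j\le\frac r{(1-\eta)^2}.$$
*The middle relation is an equality if $2\sqrt r/\eta^2\le\frac12$.*

*Proof.* Take $J$ from (8). Since $g_j/w\le u/\lambda$, Lemma 2(ii) gives
$$\partial_\lambda G_j(u,\lambda)=\int P_x[g_j/w]\,dp-b_j\le1/\lambda-\tau .\tag{10}$$
Thus Lemma 3 applies with $\bar\lambda=2/\tau$. By (3) and (7), $G\le r$.

For $\pi_j>0$, let $w_j$ be the function of Lemma 2 at $t_j$. Choose a measurable $y_j(x)$ with $g_j(x,y_j(x))=0$, and set
$$Q^j_x=P_x/w_j+(1-P_x[1/w_j])\,\delta_{y_j(x)} .$$
By (10) and Lemma 3(i), $\Delta_j(Q^j)=0$. On the exceptional null set of Lemma 3(ii), set $w_j=1$ and $Q^j_x=P_x$ instead. Lemma 2(iii) now gives, for every $x$,
$$\sum_j\pi_j\mathrm{KL}(P_x\|Q_x^j)\le\sum_j\pi_jP_x\log w_j\le G/(1-\eta)^2 .$$
Integrating against any $q$ shows that $(1-\eta)^2r\le G\le r$.

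It remains to bound the bets. Let $\lambda$ maximize $G_j(u,\cdot)$. By (10), $\lambda\le1/\tau$. Lemma 2(iv) and the Cauchy–Schwarz inequality give
$$\Delta_j=\int J'_{j,x}(\lambda/u)\,dp\ge\frac\lambda9\int\frac{\sigma_j^2}{u+\lambda}\,dp\ge\frac{\lambda\bar\sigma_j^2}{9(1+\lambda)} .$$
One of $\bar\sigma_j$ and $\Delta_j$ is at least $\tau/2$, and in either case $\lambda=O(\Delta_j)$.

If $\Delta_j^2\le8G/\eta$, every maximizer is therefore $O(\sqrt{G/\eta})\le\sqrt r/\eta$, and we take $\lambda_j$ to be one. Lemma 2(ii) gives $G_j(u,\lambda)\ge\lambda\Delta_j-2\lambda^2/\eta$ for all $\lambda$, so $\max_\lambda G_j(u,\lambda)\ge\eta\Delta_j^2/8$. Hence this case includes every $j$ with $\pi_j>0$, and those bets need not be changed.

If $\Delta_j^2>8G/\eta$, take $\lambda_j=2G/\Delta_j\le\sqrt r$. The same quadratic bound gives $G_j(u,\lambda_j)\ge G$. This proves (a). The remaining claims of (b) follow from Lemma 2(i) and $t_j\le\sqrt r/\eta^2$. □

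**Lemma 5** (Small Gaps). *If $P$ is $\tau$-regular and $\Delta_j\le\eta^2$, then $2r_j=(1+O(\eta))\,\Delta_j^2/\bar\sigma_j^2$.*

*Proof.* Omit $j$, and note that $\bar\sigma\ge\tau/2$. Let $I=\int\sigma^2/(\sigma+\eta)\,dp\ge\bar\sigma-\eta$ and $t=\Delta/(I(\sigma+\eta))=O(\eta)$. The conditional $dQ_x=(1-t(d-\mu))\,dP_x$ has $\Delta(Q)=0$. For every $x$,
$$\mathrm{KL}(P_x\|Q_x)\le(1+O(\eta))\,t^2\sigma^2/2\le(1+O(\eta))\,\Delta^2/(2I^2).$$
This is the upper bound.

For the lower bound, sample from $up$ with $u=(\sigma+\eta)/(\bar\sigma+\eta)$. Let $\lambda=\Delta/\bar\sigma^2$ and $L=\lambda\Delta+\log(1+\lambda(d-\mu)/u)$. If $\Delta(Q)\le0$, then $\mathbb E_Qe^L\le e^{\lambda\Delta}(1-\lambda\Delta)\le1$. Also $\mathbb E_PL\ge\lambda\Delta-(1+O(\eta))\lambda^2\bar\sigma^2/2$. Now apply (3). □

*Proof of Theorem 1(a).* We distinguish two ranges of the level.

**Case $a\ge\eta^{-9}$.** If $\sqrt{nr}\ge(1-2\eta)\sqrt a$, then (1) gives $(1+4\eta)\sqrt{2nr}-z\ge1/\eta$, and the claimed bound exceeds one. So assume the opposite, which implies $nr/(1-\eta)^2\le(1-2\eta)a$.

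With Lemma 4(b), let $\Lambda_j=\sum_{m\le n}\log w_j(x_m,y_m)$. Whichever instance is queried, the next increment of $\sum_j\pi_j\Lambda_j$ has conditional mean at most $r/(1-\eta)^2$ and absolute value at most $2\sqrt r/\eta^3$. Chebyshev's inequality for the centered martingale gives
$$\Pr\nolimits_P\Big(\sum_j\pi_j\Lambda_j>(1-\eta)a\Big)\le\frac{4nr}{\eta^8a^2}\le4\eta .$$
Outside this event, some $\Lambda_j$ with $\pi_j>0$ is at most $(1-\eta)a$. A change of measure and validity give
$$\Pr\nolimits_P\big(\text{output }i,\ \Lambda_j\le(1-\eta)a\big)\le e^{(1-\eta)a}\Pr\nolimits_{Q^j}(\text{output }i)\le e^{-\eta a}.$$
The power is therefore at most $4\eta+ke^{-\eta a}=O(\eta)$.

**Case $a<\eta^{-9}$.** We may assume $\sqrt{2nr}\le z+1/\eta$, since otherwise the bound again exceeds one. Thus $nr=O(\eta^{-9})$. Let $j$ have the smallest gap. Using distributions $(1-\eta)q+\eta p$ in (2), we obtain from (4) that
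$$r\ge\min\{(1-\eta)r_j,\ \eta\Delta'^2/2\}.$$
By (5), the second term is at least $\eta^{-13}/(2n)>r$. Hence $r_j\le r/(1-\eta)$.

Apply Lemma 4(b) to the pair $(i,j)$ alone. It gives a conditional $Q$ with $\Delta_j(Q)=0$ and $dP_x/dQ_x=w$, where
$$|\log w|\le\omega=O(\eta^{-6.5}/\sqrt n),\qquad P_x\log w\le\rho:=r/(1-\eta)^3 .$$
Let $\Lambda=\sum_m\log w(x_m,y_m)$, $H^2=2n\rho+\eta^2$, $\theta=e^{Hz-H^2/2}$, and $f(s)=(1-\theta e^{-s})_+$. Validity under $Q$ shows that the power is at most $\theta\alpha+\mathbb E_Pf(\Lambda)$.

Define $F(v,s)=\mathbb Ef(s+\zeta_v)$ with $\zeta_v\sim\mathcal N(v/2,v)$. The function $f$ is convex in $e^{-s}$ and $\mathbb Ee^{-\zeta_v}=1$, so $F$ is nondecreasing in $v$. Since $f$ is 1-Lipschitz, the first three derivatives of $F$ in $s$ are $O(\eta^{-2})$ for $v\ge\eta^2$.

Given the past and the queried instance, an increment $\xi$ of $\Lambda$ has mean $\bar\xi\in[0,\rho]$ and satisfies $\mathbb Ee^{-\xi}=1$. Therefore $\mathbb E\xi^2=2\bar\xi+O(\omega^3)$. Thus $\xi$ and $\zeta_{2\bar\xi}$ have equal means, second moments that differ by $O(\omega^3)$, and third absolute moments $O(\omega^3)$. For $v\ge\eta^2$, Taylor expansion and monotonicity give
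$$\mathbb EF(v,s+\xi)\le F(v+2\rho,s)+O(\omega^3/\eta^2).$$
Applying this $n$ times, starting from the last query, yields
$$\mathbb E_Pf(\Lambda)\le\mathbb E_PF(\eta^2,\Lambda)\le F(H^2,0)+O(\eta^{-21.5}/\sqrt n).$$
A Gaussian integral gives $F(H^2,0)=\Phi(H-z)-\theta\alpha$. The claim follows from $H\le(1+O(\eta))\sqrt{2nr}+\eta$ and $n\ge\eta^{-50}$. □

For two models, the sampling distribution takes a simple form. A geometric mean replaces the root mean square in Theorem 1 of [1].

**Derivation 6** (Sampling for Two Models). *Let $k=2$ and let $P$ be $\tau$-regular. For positive measurable $c$ bounded away from zero and infinity, let $\Gamma_c(x)=\exp P_x\log(c(x)+g)$. Then*
$$r=\sup_c\ \log\frac{\int\Gamma_c\,dp}{\int c\,dp+b}.$$
*Along any maximizing sequence, the distributions $q\propto p\,\Gamma_c$ approach the supremum in (2).*

*Proof.* Take $u=\Gamma_c/\int\Gamma_c\,dp$ and $e^L=(c+g)/(u(\int c\,dp+b))$. By (3), the distribution $up$ attains at least the displayed logarithm in (2).

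Conversely, take $u$ and $\lambda$ from Lemma 4(a), with intercept $c_0$ from (8), and put $c=uc_0/\lambda$. Then $\nu=\lambda(\int c\,dp+b)$, and Jensen's inequality gives
$$(1-\eta)^2r\le\int u\log\frac{\lambda\Gamma_c}u\,dp+1-\nu\le\log\frac{\lambda\int\Gamma_c\,dp}{\nu}.$$
Let $\eta\to0$. □

For small gaps, Lemma 5 recovers the Neyman bound $\sqrt{2r}\approx\Delta/\bar\sigma$. The optimized test of [1] has $\int\sqrt{\sigma^2+(\mu-\Delta)^2}\,dp$ in place of $\bar\sigma$. This is strictly larger unless $\mu$ is constant. The ratio becomes arbitrarily large when $d=\pm1$ and labels are nearly deterministic.

### 3.2 Sampling with an Estimated Conditional

Algorithm 1 takes an estimate $\hat P$, for example the mixture of the models' predictive distributions used in [1]. The gaps implied by $\hat P$ may be much larger than the true gaps and may have the wrong sign. The algorithm therefore takes the gaps from a pilot sample, and uses $\hat P$ only for terms of second order in the bets. The quantities $\hat J$, $\hat\mu$, and $\hat\sigma$ are computed under $\hat P$.

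---

**Algorithm 1** Two-Stage Active Comparison

**input** Models $f_1,\dots,f_k$; conditional $\hat P$; budget $n$; level $\alpha$; tolerance $\eta$.

1. Label $\lceil\eta n\rceil$ instances drawn from $p$, and compute the empirical risk differences $\hat\Delta_{lj}$. Let $\hat\imath$ and $\hat\jmath$ be the empirically best and second best models. Let $N=n-\lceil\eta n\rceil$ and $s=\sqrt{a/n}$.

2. **If** $a\ge\eta^{-9}$:
   - Choose $u\in\mathcal U$ and $\lambda_j\in[0,s/\eta]$ that maximize $\min_{j\ne\hat\imath}\hat G_j$ to within $\eta s^2$, where $\hat G_j=\lambda_j\hat\Delta_{\hat\imath j}-\int u\hat J_{\hat\imath j,x}(\lambda_j/u)\,dp$.
   - Define $L_j$ by (6) for the pair $(\hat\imath,j)$, using the intercepts that attain $\hat J$.
   - Label $N$ instances drawn from $up$. Output $\hat\imath$ if $\sum_mL_j(x_m,y_m)\ge a$ for all $j\ne\hat\imath$.

3. **Otherwise:**
   - Let $u\propto\hat\sigma_{\hat\imath\hat\jmath}+\eta$ with $\int u\,dp=1$, and label $N$ instances drawn from $up$.
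   - For each of them and all $l<j$, compute $Z_{lj}=-Z_{jl}=\int\hat\mu_{lj}\,dp+(d_{lj}-\hat\mu_{lj})/u+\eta\varepsilon$, where $\varepsilon$ is an independent uniform sign.
   - Let $T_{lj}=N^{-1/2}\sum Z_{lj}$ and $S_{lj}^2=N^{-1}\sum Z_{lj}^2$. Output $l$ if $T_{lj}>(1+\eta)(z+\eta)S_{lj}$ for all $j\ne l$.

4. Abstain if no model has been output.

---

Step 2 is a concave program, of finite dimension for a finite pool. Its solution can be chosen measurably by rounding the $\hat\Delta_{lj}$ to a fine finite grid. In Step 3, at most one model qualifies, because $T_{lj}=-T_{jl}$.

We use the following form of Cramér's theorem. Let $W$ be the standardized sum of $N$ independent copies of a variable with variance $v^2$ and values in an interval of length $B$. Let $\delta=B/(v\sqrt N)$. Then, with an absolute constant,
$$\Pr(W\ge y)=(1-\Phi(y))\big(1+O((1+y^3)\delta)\big)\qquad\text{for }0\le y\le\delta^{-1/3}.\tag{11}$$
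This is Corollary 3.1 of [15], applied to the zero-bias coupling that replaces one summand.

*Proof of Theorem 1(b).* All statements about the second stage are conditional on the pilot sample.

**Validity.** In Step 2, suppose that $\Delta_{\hat\imath j}(Q)\le0$. By (7) and Markov's inequality, the sum of the $L_j$ reaches $a$ with probability at most $\alpha$.

In Step 3, we have $u\ge\eta/2$. Under any $Q$, the variable $Z=Z_{lj}$ has mean $\Delta_{lj}(Q)$ and variance $v^2\ge\eta^2$, and $|Z|\le5/\eta$. Since $a<\eta^{-9}$, Hoeffding's inequality gives
$$\Pr\big(|S^2-\mathbb EZ^2|>\eta^3\big)\le2\exp(-2N\eta^{10}/625)\le\eta^2\alpha .\tag{12}$$
Outside this event, $S^2\ge(1-\eta)v^2$, and so $(1+\eta)S\ge v$. If $\Delta_{lj}(Q)\le0$, the comparison can then succeed only if the standardized sum exceeds $y=z+\eta=O(\eta^{-4.5})$.

In (11) we have $\delta\le10/(\eta^2\sqrt N)$, so $(1+y^3)\delta=O(\eta^2)$. The normal hazard rate exceeds $\frac12$ on $[0,\infty)$, so $1-\Phi(y)\le\alpha e^{-\eta/2}$. The error probability is at most
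$$\alpha\big(e^{-\eta/2}(1+O(\eta^2))+\eta^2\big)\le\alpha .$$

**The pilot sample.** By Chebyshev's inequality, with probability $1-O(\eta)$,
$$|\hat\Delta_{lj}-\Delta_{lj}(P)|\le1/(\eta\sqrt n)\quad\text{for all }l,j.\tag{13}$$
Assume (13) from now on.

**Power of Step 2.** If $\sqrt r<(1+12\eta)s$, then (1) gives $(1-14\eta)\sqrt{2nr}-z\le-1/\eta$, and the claimed bound is negative.

Otherwise, multiply the bets of Lemma 4(a) by $s/\sqrt r$. They become feasible, and concavity together with $G_j(u,0)=0$ gives
$$G_j\ge(1-\eta)^2s\sqrt r\ge(1+9\eta)s^2\quad\text{for all }j\neq i .$$
Since $G_j\le\lambda_j\Delta_j$, we get $\Delta_j\ge\eta s>1/(\eta\sqrt n)$. Thus $\hat\imath=i$.

Now consider any feasible $(u,\lambda_j)$, and let $t=\lambda_j/u$. Both $J$ and $\hat J$ are minima over $c\in[\max(\eta,1-2t),1]$. For such $c$, the function $\psi(c+tg_j)$ is $2t^2/\eta$-Lipschitz in $y$. Replacing $P$ by $\hat P$ therefore changes the integrals in (7) and (9) by at most
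$$\int\frac{2\lambda_j^2}{\eta u}\,W_1(\hat P_x,P_x)\,dp\le\frac{2s^2}{\eta^4}\,D(\hat P,P)\le\eta s^2 .$$
By (13), also $\lambda_j|\hat\Delta_j-\Delta_j|\le s^2/(\eta^2\sqrt a)\le\eta s^2$. So both $G_j$ and $\mathbb E_PL_j$ lie within $2\eta s^2$ of $\hat G_j$.

The chosen solution thus has $\mathbb E_PL_j\ge(1+4\eta)s^2$ for all $j\neq i$. Since $N\ge(1-2\eta)n$, each sum in Step 2 has mean at least $(1+\eta)a$. Since $|\log w|\le2s/\eta^3$, its variance is at most $4a/\eta^6$. It falls below $a$ with probability at most $4/(\eta^8a)\le4\eta$. The power is $1-O(\eta)$.

**Power of Step 3.** Call $j$ *far* if $\sqrt n\Delta_j\ge\eta^{-7}/2$. For such $j$, the statistic $T_{ij}$ has mean at least $\eta^{-7}/3$ and standard deviation at most $5/\eta$, while its threshold is $O(\eta^{-5.5})$. The comparison fails with probability $O(\eta)$. If all $j\ne i$ are far, we are done.

Otherwise, (5) shows that exactly one $j\neq i$ is not far, and (13) gives $\{\hat\imath,\hat\jmath\}=\{i,j\}$. For this pair, $\Delta\le\eta^2$ and $\bar\sigma\ge\tau/2$. The functions $(d-\mu)^2$ and $(d-\hat\mu)^2$ are 4-Lipschitz in $y$, so
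$$P_x(d-\hat\mu)^2\le\hat\sigma^2+4W_1(\hat P_x,P_x),\qquad\hat\sigma^2\le\sigma^2+4W_1(\hat P_x,P_x).$$
Hence $\int\hat\sigma\,dp\le\bar\sigma+2\eta^3$, and
$$\bar\sigma^2\le\int\frac{\sigma^2}u\,dp\le v^2\le\mathbb EZ^2\le\Big(\int\hat\sigma\,dp+\eta\Big)^2+O(\eta^2)\le\bar\sigma^2+O(\eta).$$
By (12) and the Berry–Esseen theorem, the comparison succeeds with probability at least
$$\Phi\big((1-O(\eta))\sqrt n\,\Delta/\bar\sigma-(1+O(\eta))z\big)-O(\eta).$$
Lemma 5 and $r\le r_j$ give $\Delta/\bar\sigma\ge(1-O(\eta))\sqrt{2r}$. Finally, dividing the argument of $\Phi$ by $1+O(\eta)$ changes its value by $O(\eta)$, uniformly in the argument. This proves the claim. □

If no suitable estimate is available, a vanishing fraction of the budget supplies one. No smoothness in $x$ is needed.

**Corollary 7** (Unknown Conditional). *There is an estimator $\hat P$, based on $\lceil\sqrt n\rceil$ additional labels, with the following property. Let $\mathcal P$ be any family of conditionals that is totally bounded in $D$, for instance a single arbitrary conditional. For $n\ge n_0(\mathcal P,\eta)$, Algorithm 1 with this input is valid and satisfies the power bound of Theorem 1(b), with $C+1$ in place of $C$. This holds for all levels and all $\tau$-regular $P\in\mathcal P$ that satisfy (5). For finite $\mathcal X$ and $\mathcal Y$, $O(|\mathcal X||\mathcal Y|\eta^{-14})$ additional labels suffice for the family of all conditionals.*

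*Proof.* Fix nested finite partitions $\Pi_m$ that generate the $\sigma$-field of $\mathcal X$ and have at most $\sqrt m$ cells. Draw $m$ instances from $p$. Let $\hat P_x$ be the empirical label distribution in the cell of $x$, or an arbitrary distribution if the cell is empty.

For a 1-Lipschitz $\phi$ with $|\phi|\le2$, write $h(x)=P_x\phi$. Then
$$\mathbb E\int|\hat P_x\phi-P_x\phi|\,dp\le\big\|\mathbb E_p[h\mid\Pi_m]-h\big\|_{L^1(p)}+O\big(\sqrt{|\Pi_m|/m}\big).$$
The first term tends to zero by martingale convergence. It does so uniformly on $\mathcal P$, because conditional expectations are contractions and the functions $h$ form a totally bounded set.

The functions $\phi$ admit finite nets in the supremum norm. By Kantorovich duality, $\sup_{\mathcal P}\mathbb E D(\hat P,P)\to0$. Once this is at most $\eta^7$, Markov's inequality gives $D\le\eta^6$ with probability at least $1-\eta$. In the finite case, singleton cells and label indicators give $\mathbb ED=O(\sqrt{|\mathcal X||\mathcal Y|/m})$. □

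## 4 Limits of the Power Formula

We first show that two assumptions of Theorem 1 cannot be dropped. We then consider the regime in which the power is so close to one that an additive error hides all differences between procedures.

### 4.1 Ties and Noise-Free Labels

The next proof adapts Lehmann's argument on unbiased tests [16] to adaptive sampling.

**Proposition 8** (Three-Way Ties). *Let three models have equal risk under $P^0$, and let $d_{12}-\mu_{12}$ and $d_{13}-\mu_{13}$ be linearly independent in $L^2(p\otimes P^0)$. Fix $\alpha$ and any sequence of valid procedures with budgets $n$. Then, for some $\tau>0$ and along a subsequence, there are $\tau$-regular conditionals $P_n$ with $D(P_n,P^0)\to0$ and $\inf_n nr(P_n)>0$ at which the power is at most $\alpha+o(1)$. Another valid procedure has strictly larger limiting power at $P_n$.*

*Proof.* Let $v_2,v_3$ be the dual basis of the two functions within their span. They are bounded and conditionally centered. For $h\in\mathbb R^2$ and large $n$, define
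$$dP^h_x=\big(1+(h_2v_2+h_3v_3)/\sqrt n\big)\,dP^0_x ,$$
so that $\Delta_{1j}(P^h)=h_j/\sqrt n$. For $h$ in the open positive quadrant and large $n$, these conditionals are $\tau$-regular with a fixed $\tau>0$. By (4), they have $nr\ge\min_jh_j^2/2$.

Expressed through the likelihood ratio, the probability $F_n(h)$ of output 1 is a polynomial in $h$. The second moment of this ratio gives $|F_n(h)|\le e^{O(|h|^2)}$ on $\mathbb C^2$. By Montel's theorem, a subsequence converges to an entire function $F$. Validity gives $F\le\alpha$ at all real $h$ outside the quadrant.

Suppose that $F\ge\alpha$ on the quadrant and $F\not\equiv\alpha$. Write $F-\alpha=h_2^m\tilde F$ with $\tilde F(0,\cdot)\not\equiv0$. For generic $h_3>0$, the sign of $F-\alpha$ changes at $h_2=0$, so $m$ is odd. For generic $h_3<0$ it does not change, so $m$ is even. This is a contradiction.

Two possibilities remain. If $F(h)<\alpha$ somewhere in the quadrant, it is better to output model 1 with probability $\alpha$ without looking at any label. If $F\equiv\alpha$, a test based on Hoeffding's inequality and a sample from $p$ is better for large $h_2,h_3$. □

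**Proposition 9** (Noise-Free Labels). *There are two classifiers with $b=1$ and a conditional $\hat P$ with the following property. For every $\alpha$, every $\delta\in(0,1)$, and every sequence of valid procedures with budgets $n$, some conditionals $P_n$ have $D(\hat P,P_n)\le2\delta$, $nr(P_n)\to\infty$, and power at most $\alpha+o(1)$.*

*Proof.* Let $p$ be uniform on $[0,1]$, and let $\mathcal Y=\{\pm1\}$, $f_1\equiv1$, and $f_2\equiv-1$. Under zero-one loss, $d_{12}=y$. Let $\hat P$ label the left half of $[0,1]$ with $1$ and the right half with $-1$.

Split the central interval of length $\delta$ into $n^2$ equal cells. Relabel the cells with independent signs of mean $\gamma=n^{-3/4}$ under one prior, and of mean $-\gamma$ under another. With probability tending to one, $\Delta_{12}\ge\delta\gamma/2$ under the first prior and $\Delta_{12}<0$ under the second.

A procedure sees at most $n$ signs, so the divergence between its two transcript distributions is $O(n\gamma^2)\to0$. Under the first prior, it therefore outputs model 1 with probability at most $\alpha+o(1)$. The same holds for some realization $P_n$ with $\Delta_{12}\ge\delta\gamma/2$. Since $P_n$ is deterministic, divergence from it dominates total variation distance. Hence $r\ge\Delta_{12}/2$, and $nr\to\infty$. □

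### 4.2 Type II Errors at a Fixed Level

Theorem 1 of [1] is stated for fixed $\alpha$ and $P$ with $n\to\infty$. The power then tends to one, and the speed of convergence is governed by the reversed divergence. Azriel et al. [17] optimize such an exponent for two-treatment trials, and Kartik et al. [18] study it for finitely many hypotheses. Lemma 3 settles it for model comparison.

**Theorem 10** (Optimal Error Exponent). *Fix $\alpha$ and a conditional $P$ with unique best model $i$. Assume that every $P_x$ has full support and that all $b_j>0$. Let $\beta_n$ be the supremum of the power at $P$ over all valid procedures with budget $n$. Then*
$$\lim_{n\to\infty}-\frac1n\log(1-\beta_n)=\min_{j\ne i}\kappa_j,\qquad\kappa_j=\sup_q\inf_{Q:\,\Delta_j(Q)\le0}\int\mathrm{KL}(Q_x\|P_x)\,dq\in(0,\infty).$$

*Proof.* Let $J_{j,x}(t)=\log P_xe^{-t(d_j-\mu_j)}$. By full support, $\int J'_{j,x}(T)\,dp\to\Delta_j+b_j$ as $T\to\infty$. Markov's inequality for $u$ gives
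$$\int J'_{j,x}(\bar\lambda/u)\,dp\ge\int J'_{j,x}(T)\,dp-2T/\bar\lambda .$$
So Lemma 3 applies to each $j$ separately. It yields $u_j$, $\lambda_j$, and a value $V_j>0$.

Let $t_j=\lambda_j/u_j$, $L_j=t_j(d_j-\mu_j)+J_{j,x}(t_j)$, and $dQ^j_x=e^{-L_j}dP_x$. On the exceptional null set of Lemma 3, put $L_j=0$. Then $L_j$ is bounded and $\Delta_j(Q^j)=0$. Since $\mathrm{KL}(Q^j_x\|P_x)=t_jJ'-J$ off that set,
$$\mathrm{KL}(Q^j_x\|P_x)\le V_j/(1-\eta)\quad\text{for all }x.$$
Under sampling from $u_jp$, we have $\mathbb E_Pe^{-L_j}=1$ and $\mathbb E_QL_j=\lambda_j\Delta_j(Q)-V_j$ for every $Q$. With (3), applied with $P$ and $Q$ exchanged, these facts give $V_j\le\kappa_j\le V_j/(1-\eta)$.

Consider any valid procedure, and let $R=V_j/(1-\eta)+\eta$. Under $Q^j$, the event that it does not output $i$ and that $-\sum_mL_j(x_m,y_m)\le nR$ has probability at least $\frac12-o(1)$. This follows from validity and Chebyshev's inequality, uniformly over procedures. A change of measure gives $1-\beta_n\ge(\frac12-o(1))e^{-nR}$ for every $j$.

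Conversely, label $\lceil\sqrt n\rceil$ instances from $p$, and select the $j\neq i$ with the smallest $\hat\Delta_{ij}$. Draw the remaining $N$ instances from $u_jp$, and output $i$ if $\sum_mL_j>-N(V_j-\eta)$.

If $i$ is not uniquely best under $Q$, the selected $j$ has $\Delta_j(Q)\le n^{-1/8}$ with probability $1-o(1)$, uniformly in $Q$. By Chebyshev's inequality, the procedure is valid for large $n$. Under $P$, Markov's inequality bounds its failure probability by $e^{-N(V_j-\eta)}$, whichever $j$ is selected. Let $\eta\to0$. □

The optimal procedure in Theorem 10 depends on $P$, and we make no claim that this dependence can be removed. For two models, $Q^j_x=P_x$ wherever their predictions agree. Independent sampling that puts mass $\gamma$ on such instances therefore has exponent at most $(1-\gamma)\kappa_j$, whichever valid test follows. The distribution $q^*$ of [1] has $\gamma>0$ whenever the models agree with positive probability, and it is then exponentially suboptimal.

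## 5 Conclusion

We have determined the power attainable in active model comparison, over all adaptive strategies and all valid tests. One formula describes it at finite budgets, uniformly over levels, gaps, and instance spaces. Two stages of sampling and a fixed-accuracy estimate of the conditional suffice to attain it.

The result requires bounded losses, a known input distribution, and fresh labels on repeated queries. Its requirement on the budget is polynomial in $1/\eta$, but the proved exponent is far too large to guide practice. Sharper exponents, and the optimal power at three-way ties, are left open.
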